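\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZL}{\mathbb{Z}_L}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\norm{M_\phi[x]-M_\phi[y]}_{\mathrm{F}}}

\title{A short proof of stability for phase retrieval\\ from discrete Gabor measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In discrete Gabor phase retrieval, a signal is to be determined from the magnitudes of its windowed Fourier transforms. Alaifari and Wellershoff showed that this problem is stable for bandlimited signals, with an explicit constant, once each connected piece of the essential support is allowed its own phase factor. Their proof treats magnitudes and phases separately and propagates the phases from a centrally placed vertex.

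We give a self-contained proof which needs neither the separation nor the central vertex. It applies one classical identity for complex numbers to the quotient of the two signals. The resulting estimate is slightly stronger: its constant does not depend on the number of pieces, and the zeros of the second signal need not be excluded.
\end{abstract}

\textbf{Keywords} Phase retrieval, Discrete Gabor transform, Semi-global stability

\vspace{5pt}
\textbf{Mathematics Subject Classification} 42C15, 94A12, 65T50

\section{Introduction}\label{sec:introduction}

In a phase retrieval problem, one observes the absolute values of linear measurements of a signal and wishes to determine the signal. For Gabor measurements, this question arises in ptychography and in audio processing. Uniqueness implies stability in finite dimensions, but the stability constant can grow exponentially with the dimension \cite{CCD}. The basic obstruction is a signal made of two distant bumps, since changing the sign of one bump hardly affects the measurements. It was therefore proposed in \cite{ADGY} to allow one phase factor for each region in which the measurements are large.

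Alaifari and Wellershoff \cite{AW} carried this idea over to bandlimited signals $x,y\in\mathbb{C}^L$. Their main theorem \cite[theorem 3.11]{AW}, which is inequality \eqref{eq:AW} below, bounds the distance between $x$ and $y$ up to one phase factor on each \emph{island} of large entries of $x$. Their proof splits the error into a magnitude part and a phase part. The first is handled by a lemma on magnitude retrieval. The second is handled by iterating an inequality for the normalised entries $x(\ell)/\abs{x(\ell)}$ and $y(\ell)/\abs{y(\ell)}$ along paths. That inequality carries a factor two, so the stated constant is reached by starting from a central vertex and analysing its worst-case distance to the others.

We work with the quotient $q=y/x$ instead, and we do not normalise it. The measurements control $1-q(u)\overline{q(v)}$ whenever $u$ and $v$ are equal or close. The identity
\begin{equation}\label{eq:identity}
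	\abs{a-b}^2=\abs{1-a\overline{b}}^2-(1-\abs{a}^2)(1-\abs{b}^2),\qquad a,b\in\mathbb{C},
\end{equation}
expresses $\abs{q(u)-q(v)}$ through exactly these quantities. Hence $q$ is nearly constant on each island, in magnitude and phase at once. As no factor two is lost, the paths may start anywhere, and a pigeonhole bound on their length is enough.

The following earlier work is closest to this argument.
\begin{enumerate}
	\item[i.] From \cite{AW} we take the setting, the use of the ambiguity function relation for bandlimited signals, and the summation of errors along paths. The relation itself underlies Wigner distribution deconvolution \cite{RB} and the uniqueness results of \cite{BF}.
	\item[ii.] The idea of showing that a quotient is nearly constant is used in \cite{ADGY,GR} for the continuous transform with Gaussian window. There, the derivative of the quotient is controlled by holomorphy. Rathmair \cite{Rathmair} treats other windows by combining estimates on products of values with a Poincar\'e inequality without derivatives.
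	\item[iii.] Recovery from relative phases or local measurements on a graph is studied in \cite{ABFM,CDDL,DJ,IPSV}, with constants governed by a spectral gap or a Cheeger constant.
	\item[iv.] Identity \eqref{eq:identity} is familiar from the Schwarz--Pick lemma \cite[chapter I]{Garnett}.
\end{enumerate}
Our contribution is the observation that \eqref{eq:identity} can take the place of holomorphy in the discrete problem. It replaces the magnitude lemma, the splitting inequality and the propagation inequality of \cite{AW} (lemma 3.4 and propositions A.1 and A.2 there), and it makes the central vertex unnecessary. We know of no earlier proof of \eqref{eq:AW} other than the original one. Beyond what is proved below, we use only Plancherel's theorem and the Cauchy--Schwarz inequality.

\paragraph{Outline} Section \ref{sec:prerequisites} fixes the notation and records two formulae. Section \ref{sec:stability} contains the one Fourier estimate we need, the main theorem and an example. The theorem is proved in section \ref{sec:proof}, and the two formulae are verified in appendix \ref{app:formulae}.

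\section{Prerequisites}\label{sec:prerequisites}

Let $L\in\mathbb{N}$ and $\omega:=\ee^{-2\pi\ii/L}$. Vectors in $\mathbb{C}^L$ are regarded as functions on $\ZL=\mathbb{Z}/L\mathbb{Z}$, and summation indices run over $\ZL$ unless stated otherwise. The \emph{discrete Fourier transform} of $x$ and its \emph{discrete Gabor transform} with window $\phi\in\mathbb{C}^L$ are
\[
	\cF[x](n):=\frac{1}{\sqrt L}\sum_u x(u)\,\omega^{un},\qquad
	\mathcal{V}_\phi[x](m,n):=\frac{1}{\sqrt L}\sum_u x(u)\overline{\phi(u-m)}\,\omega^{un}.
\]
On functions of two variables, $\cF$ acts in both variables and preserves the Frobenius norm $\norm{\cdot}_{\mathrm F}$. The \emph{measurements} and the \emph{ambiguity function} of $x$ are
\[
	M_\phi[x]:=\abs{\mathcal{V}_\phi[x]}^2,\qquad \cA[x]:=\mathcal{V}_x[x].
\]
For $S\subset\ZL$, we write $\norm{x}_{\ell^2(S)}^2:=\sum_{u\in S}\abs{x(u)}^2$. Our first formula is well known.

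\begin{lemma}[Ambiguity function relation]\label{lem:ambiguity}
	For $x,\phi\in\mathbb{C}^L$ and $m,n\in\ZL$,
	\[
		\cF\bigl[M_\phi[x]\bigr](n,-m)=\cA[x](m,n)\,\overline{\cA[\phi](m,n)}.
	\]
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
	See appendix \ref{app:formulae}.
\end{proof}

The second is the form in which we use identity \eqref{eq:identity}.

\begin{lemma}\label{lem:pointwise}
	For $a,b\in\mathbb{C}$,
	\[
		\abs{a-b}^2\leq\abs{1-a\overline b}^2+\tfrac12(1-\abs a^2)^2+\tfrac12(1-\abs b^2)^2 .
	\]
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
	See appendix \ref{app:formulae}.
\end{proof}

\section{Stability estimates based on the quotient of the signals}\label{sec:stability}

From now on, $B,\Delta\in\mathbb{N}_0$ and $c,\delta>0$ are fixed, and $T\subset\ZL$ is the set of residues of $0,\dots,\Delta+1$.

\subsection{Stability for products of nearby entries}

\begin{definition}
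	A signal $x\in\mathbb{C}^L$ is \emph{$B$-bandlimited} if $\cF[x]$ vanishes outside the residues of $-B,\dots,B$. Equivalently, $x$ is a linear combination of the characters $u\mapsto\omega^{ju}$ with $\abs j\leq B$.
\end{definition}

The assumption on the window is the one made in \cite{AW}:
\begin{equation}\label{eq:window}
	\abs{\cA[\phi](m,n)}\geq\frac1c,\qquad\text{for } m\in T,\ n\in\{-2B,\dots,2B\}.
\end{equation}

\begin{lemma}[Stability of products]\label{lem:products}
	If $x,y\in\mathbb{C}^L$ are $B$-bandlimited and $\phi$ satisfies \eqref{eq:window}, then
	\[
		\sum_{u,v\,:\,u-v\in T}\bigl\lvert x(u)\overline{x(v)}-y(u)\overline{y(v)}\bigr\rvert^2\leq c^2\,\err^2 .
	\]
\end{lemma}
\begin{proof}
	The function $\cA[x](m,\cdot)$ is the Fourier transform of $u\mapsto x(u)\overline{x(u-m)}$. The latter is a product of two $B$-bandlimited signals and hence is $2B$-bandlimited. The same holds for $y$. Thus, for $m\in T$, we have $c\,\abs{\cA[\phi](m,n)}\geq1$ wherever $\cA[x](m,n)\neq\cA[y](m,n)$. By Plancherel's theorem, the left-hand side of the claim equals
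	\[
		\sum_{m\in T}\sum_n\abs{\cA[x](m,n)-\cA[y](m,n)}^2
		\leq c^2\,\bigl\lVert(\cA[x]-\cA[y])\,\overline{\cA[\phi]}\bigr\rVert_{\mathrm F}^2 ,
	\]
	where the product is entrywise. The last norm is $\err$ by lemma \ref{lem:ambiguity}.
\end{proof}

\subsection{Stability on multiple islands}

\begin{definition}[{\cite[definition 3.1]{AW}}]
	The \emph{essential support graph} $G_\delta$ of $x$ has the vertex set $V_\delta:=\{u\in\ZL:\abs{x(u)}\geq\delta\}$. Distinct vertices $u,v$ are adjacent if their cyclic distance is at most $\Delta+1$, that is, if $u-v\in T$ or $v-u\in T$.
\end{definition}

The \emph{islands} of a set $S\subset V_\delta$ are the vertex sets of the connected components of the subgraph of $G_\delta$ induced by $S$.

\begin{theorem}[Main theorem]\label{thm:main}
	Let $x,y\in\mathbb{C}^L$ be $B$-bandlimited and let $\phi\in\mathbb{C}^L$ satisfy \eqref{eq:window}. For any set $S\subset V_\delta$ with islands $S_1,\dots,S_K$, there are $\alpha_1,\dots,\alpha_K\in\mathbb{R}$ such that
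	\begin{equation}\label{eq:main}
		\sum_{k=1}^K\norm{x-\ee^{\ii\alpha_k}y}_{\ell^2(S_k)}
		\leq 2\sqrt{\frac{L+\Delta}{2+\Delta}}\;\frac{c\,\norm{x}_{\ell^2(S)}}{\delta^2}\,\err .
	\end{equation}
	In particular, for $S=S_\delta:=V_\delta\cap\operatorname{supp}y$, we obtain the estimate of \cite[theorem 3.11]{AW}:
	\begin{equation}\label{eq:AW}
		\inf_{\alpha_1,\dots,\alpha_K\in\mathbb{R}}\sum_{k=1}^K\norm{x-\ee^{\ii\alpha_k}y}_{\ell^2(S_k)}
		\leq\frac{c\sqrt K}{\delta}\left(1+2\sqrt{\frac{L+\Delta}{2+\Delta}}\,\frac{\norm{x}_{\ell^2(S_\delta)}}{\delta}\right)\err .
	\end{equation}
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
	See section \ref{sec:proof}.
\end{proof}

\begin{remark}
	Compared with \eqref{eq:AW}, the constant in \eqref{eq:main} has lost the factor $\sqrt K$ and the summand $1$, which came from magnitude retrieval. Moreover, one may take $S=V_\delta$, so that the islands depend on $x$ alone.
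\end{remark}

The next example is not used in the proof. It combines small connecting entries, as in \cite[example 3.9]{AW}, with a slowly turning phase (compare the lower bound in \cite{CDDL}).

\begin{example}
	Let $\Delta=0$, $B=L\geq5$ and $\phi=(2,1,0,\dots,0)$. Then $\sqrt L\,\abs{\cA[\phi](m,n)}$ is at least $3$ for $m=0$, equals $2$ for $m=\pm1$ and vanishes otherwise, so \eqref{eq:window} holds with $c=\sqrt L/2$. For $\delta\leq L^{-1/2}$ and $\zeta:=\ee^{\pi\ii/(L-4)}$, consider
	\[
		x=(1,\delta,\delta,\dots,\delta,1,0),\qquad y=(1,\delta,\delta\zeta,\dots,\delta\zeta^{L-4},-1,0).
	\]
	The set $S=V_\delta$ is a single island. The two large entries give $\norm{x-\ee^{\ii\alpha}y}_{\ell^2(S)}\geq2\geq\norm{x}_{\ell^2(S)}$ for every $\alpha\in\mathbb{R}$. Since $\abs x=\abs y$, lemma \ref{lem:ambiguity} and Plancherel's theorem yield
	\[
		c^2\,\err^2=2(L-4)\,\delta^4\,\abs{1-\zeta}^2\leq\frac{2\pi^2\delta^4}{L-4}.
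	\]
	Hence the first factor in \eqref{eq:main}, which is $2\sqrt{L/2}$ here, cannot be replaced by anything smaller than $\pi^{-1}\sqrt{(L-4)/2}$. For $\Delta=0$, the estimate is therefore sharp up to an absolute constant.
\end{example}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
	We may assume that $S$ is not empty, so that $K\geq1$ and \eqref{eq:main} implies \eqref{eq:AW}. Put $q:=y/x$ on $S$ and
	\[
		\eta_k:=\Biggl(\,\sum_{u,v\in S_k\,:\,u-v\in T}\bigl\lvert1-q(u)\overline{q(v)}\bigr\rvert^2\Biggr)^{1/2}.
	\]
	This sum contains the term $(1-\abs{q(u)}^2)^2$ for each vertex $u$ of $S_k$ and the term $\abs{1-q(u)\overline{q(v)}}^2$, which is symmetric in $u$ and $v$, for each edge $\{u,v\}$ of $S_k$. As $\abs{x(u)x(v)}\geq\delta^2$ for $u,v\in S$, lemma \ref{lem:products} gives
	\begin{equation}\label{eq:budget}
		\sum_{k=1}^K\eta_k^2\leq\frac{c^2}{\delta^4}\,\err^2 .
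	\end{equation}

	Fix any vertex $r\in S_k$ and choose $\alpha_k$ with $q(r)=\ee^{-\ii\alpha_k}\abs{q(r)}$. Given $\ell\in S_k$, let $r=u_1,\dots,u_N=\ell$ be a shortest path in $S_k$, and write $q_j:=q(u_j)$ and $t_j:=1-\abs{q_j}^2$. Then $\abs{\ee^{-\ii\alpha_k}-q_1}=\bigl\lvert1-\abs{q_1}\bigr\rvert\leq\abs{t_1}$. The triangle inequality, the Cauchy--Schwarz inequality and lemma \ref{lem:pointwise} give, in turn,
	\begin{equation}\label{eq:path}
	\begin{aligned}
		\abs{\ee^{-\ii\alpha_k}-q(\ell)}^2
		&\leq\Bigl(\abs{t_1}+\sum_{j=1}^{N-1}\abs{q_j-q_{j+1}}\Bigr)^2
		\leq(N+1)\Bigl(\tfrac12t_1^2+\sum_{j=1}^{N-1}\abs{q_j-q_{j+1}}^2\Bigr)\\
		&\leq(N+1)\Bigl(\sum_{j=1}^{N}t_j^2+\sum_{j=1}^{N-1}\abs{1-q_j\overline{q_{j+1}}}^2\Bigr)
		\leq(N+1)\,\eta_k^2 .
	\end{aligned}
	\end{equation}
	The last step holds because the path repeats no vertex and no edge.

	To bound $N$, cut $\{0,\dots,L-1\}$ into $\lceil L/(\Delta+2)\rceil$ blocks of at most $\Delta+2$ consecutive integers. No block contains three vertices of the path, since the first and the last of them would be adjacent and the path could be shortened. Hence, for $L\geq2$,
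	\[
		N+1\leq2\,\frac{L+\Delta+1}{\Delta+2}+1=\frac{2L+3\Delta+4}{\Delta+2}\leq4R,\qquad\text{where }R:=\frac{L+\Delta}{2+\Delta}.
	\]
	For $L=1$, we also have $N+1=2\leq4R$.

	Multiplying \eqref{eq:path} by $\abs{x(\ell)}^2$ now shows that $\abs{x(\ell)-\ee^{\ii\alpha_k}y(\ell)}\leq2\sqrt R\,\eta_k\,\abs{x(\ell)}$ for all $\ell\in S_k$. Therefore
	\[
		\sum_{k=1}^K\norm{x-\ee^{\ii\alpha_k}y}_{\ell^2(S_k)}
		\leq2\sqrt R\,\sum_{k=1}^K\eta_k\norm{x}_{\ell^2(S_k)}
		\leq2\sqrt R\,\Bigl(\sum_{k=1}^K\eta_k^2\Bigr)^{1/2}\norm{x}_{\ell^2(S)},
	\]
	and \eqref{eq:main} follows from \eqref{eq:budget}.
\end{proof}

\appendix
\section{Proofs of the two formulae}\label{app:formulae}

\begin{proof}[Proof of lemma \ref{lem:ambiguity}]
	By definition,
	\[
		\cF\bigl[M_\phi[x]\bigr](n,-m)
		=\frac1{L^2}\sum_{s,t,u,v}x(u)\overline{x(v)}\;\overline{\phi(u-s)}\phi(v-s)\,\omega^{sn+t(u-v-m)} .
	\]
	The sum over $t$ forces $v=u-m$ and contributes a factor $L$. Substituting $s=u-w$ leaves
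	\[
		\frac1L\sum_u x(u)\overline{x(u-m)}\,\omega^{un}\sum_w\overline{\phi(w)}\phi(w-m)\,\omega^{-wn}
		=\cA[x](m,n)\,\overline{\cA[\phi](m,n)}.\qedhere
	\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:pointwise}]
	Both sides of \eqref{eq:identity} expand to $\abs a^2+\abs b^2-2\operatorname{Re}(a\overline b)$. Now use $-st\leq(s^2+t^2)/2$ with $s=1-\abs a^2$ and $t=1-\abs b^2$.
\end{proof}

\end{document}
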